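\documentclass[12pt,reqno]{amsart}
\usepackage{amsfonts,amsmath,amsthm,amssymb,mathrsfs}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\numberwithin{equation}{section}

\begin{document}
\title[Robbins-Monro conditions under decaying exploration]{A criterion for the Robbins-Monro conditions under decaying exploration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a necessary and sufficient condition for the learning rates of the $Q$-learning algorithm to satisfy the Robbins-Monro conditions under all learning strategies with a prescribed lower bound on the action probabilities. The Markov decision process is finite and communicating. The lower bound and the learning rate are arbitrary non-increasing functions of the global clock and of two local clocks, so the exploration may decay. The model enters the criterion through a single integer, the depth of nesting of its end components. For square summable rates the same criterion decides whether $\varepsilon$-greedy $Q$-learning converges for all rewards and initial values. The result contains a theorem of Rokhlin (2018) on persistent exploration and answers his question about the decaying case.
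\end{abstract}
\subjclass[2020]{93E35, 62L20, 90C40}
\keywords{Robbins-Monro conditions, $Q$-learning, learning rate, decaying exploration, end component, communicating Markov decision process}

\maketitle

\section{Statement of the problem}
\label{sec:1}
The $Q$-learning algorithm follows a trajectory $(x_t,a_t)$ of a Markov decision process (MDP) and, at each step, corrects its estimate at the current state-action pair. If $\alpha_t$ is the learning rate, then the pair $(x,a)$ receives the weights
$$\gamma_t(x,a)=\alpha_tI_{\{x_t=x,a_t=a\}}.$$
The convergence theorems for this and other asynchronous algorithms assume the Robbins-Monro conditions
\begin{equation}\label{RM}
\sum_{t=0}^\infty\gamma_t(x,a)=\infty,\qquad\sum_{t=0}^\infty\gamma_t^2(x,a)<\infty.
\end{equation}
These are properties of a random trajectory. The user chooses only $\alpha_t$ and the learning strategy, that is, the probabilities $\pi_t(a)$ of the actions. Both may depend on the global clock $t$ and on the local clocks, which count the visits to a state or to a pair. Our aim is to express (\ref{RM}) in terms of these choices.

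Bradtke's conjecture \cite{bradtke}, in the form given in \cite{rokhlin}, says that (\ref{RM}) holds for any deterministic sequence with $\sum\alpha_t=\infty$, $\sum\alpha_t^2<\infty$. Rokhlin \cite[Theorem 2]{rokhlin} considered communicating MDPs and persistent exploration, $\pi_t(a)\ge c>0$. He proved (\ref{RM}) for $\alpha_t=1/\varphi(t,N_t)$, where $N_t$ is the number of visits to the current state, $\varphi$ is non-decreasing in both arguments, $\sum1/\varphi(t,t)=\infty$ and $\sum1/\varphi^2(t,t)<\infty$. He left open the problem of finding joint conditions on the rate and the strategy when the exploration decays.

Several sufficient conditions are known in that case. Singh, Jaakkola, Littman and Szepesv\'ari \cite{singh2000} showed that all pairs are visited infinitely often if the exploration probability is inversely proportional to the local clock. Al Marjani, Garivier and Proutiere \cite{marjani} obtained the same conclusion for their sampling rules with exploration probabilities $\varepsilon_t\ge t^{-1/(D+1)}$, where $D$ is the largest length of a shortest path between two states. They also showed that a slow decay is needed in some MDPs, while a faster one is admissible in ergodic MDPs. More recently, Singh, Chandak, Moulines, Borkar and Bambos \cite{singh2026} proved concentration bounds and almost sure convergence for Boltzmann and smoothed $\varepsilon_t$-greedy $Q$-learning with power learning rates, under restrictions on the exponents. See also \cite{nanda} for finite-time bounds with time-varying strategies and \cite{karandikar} for a comparison of global and local clocks. We are not aware of an earlier condition that is both necessary and sufficient.

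In this note we find such a condition for every finite communicating MDP (Theorem \ref{th:2}). The learning rate and the lower bound on $\pi_t(a)$ may depend on all three clocks, and no regularity besides monotonicity is required. The answer involves an integer $d_*\le D$, which we call the depth of the MDP. For example, let $\alpha_t$ and $c_t$ be deterministic and non-increasing. Then (\ref{RM}) holds almost surely for all pairs and all strategies with $\pi_t(a)\ge c_t$ if and only if
\begin{equation}\label{global}
\sum_{t=0}^\infty\alpha_tc_t^{\,d_*+1}=\infty,\qquad\sum_{t=0}^\infty\alpha_t^2<\infty.
\end{equation}
The worst case is realized by $\varepsilon$-greedy $Q$-learning itself (Corollary \ref{cor:1}).

The first series in (\ref{global}) resembles the criteria for cooling schedules in simulated annealing \cite{hajek,tsitsiklis1989,connors}, and the word ``depth'' is taken from there. Those results concern an uncontrolled chain with a deterministic schedule. Here the strategy may use the whole history, and the schedule is driven by the random clocks themselves. We borrow two ideas: the balance of transitions across a cut, used by Connors and Kumar \cite{connors}, and the end components of de Alfaro \cite{dealfaro}.

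\section{Markov decision processes, clocks and learning strategies}
\label{sec:2}
Fix finite sets $X$ of states and $A$ of actions, $|A|\ge2$, and a transition kernel $q(y|x,a)$. Throughout, the MDP is \emph{communicating}: the graph on $X$ that has an edge $x\to y$ whenever $q(y|x,a)>0$ for some $a$ is strongly connected. Without this property no strategy visits all states infinitely often.

On the space of trajectories put $\mathscr G_t=\sigma(x_0,a_0,\dots,a_{t-1},x_t)$ and $\mathscr F_t=\sigma(\mathscr G_t,a_t)$. A learning strategy $\pi=(\pi_t)$ consists of $\mathscr G_t$-measurable distributions on $A$. For an initial state $z$ we write $\mathsf P_{z,\pi}$ for the law under which $x_0=z$ and
$$\mathsf P_{z,\pi}(a_t=a|\mathscr G_t)=\pi_t(a),\qquad\mathsf P_{z,\pi}(x_{t+1}=y|\mathscr F_t)=q(y|x_t,a_t).$$

For a reward $r$ and a discount factor $\beta\in[0,1)$ let $Q$ be the solution of
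$$Q(x,a)=\sum_yq(y|x,a)\Bigl(r(x,a,y)+\beta\max_{a'}Q(y,a')\Bigr).$$
Watkins' algorithm \cite{watkins} starts from any function $Q_0$ and computes
$$Q_{t+1}(x,a)=(1-\gamma_t(x,a))Q_t(x,a)+\gamma_t(x,a)\Bigl(r(x,a,x_{t+1})+\beta\max_{a'}Q_t(x_{t+1},a')\Bigr).$$
The following theorem is classical \cite{jaakkola,tsitsiklis1994}.

\begin{theorem}\label{th:1}
Let $\alpha_t\in[0,1]$ be $\mathscr F_t$-measurable. If (\ref{RM}) holds $\mathsf P_{z,\pi}$-a.s.\ for every pair $(x,a)$, then $Q_t\to Q$ $\mathsf P_{z,\pi}$-a.s.
\end{theorem}

For $t\in\mathbb Z_+$ define the two local clocks and the transition counters by
$$N_x(t)=\sum_{k<t}I_{\{x_k=x\}},\quad n_{xa}(t)=\sum_{k<t}I_{\{x_k=x,a_k=a\}},\quad\nu_{xy}(t)=\sum_{k<t}I_{\{x_k=x,x_{k+1}=y\}}.$$
We extend them to real $t\ge0$ by linear interpolation. The exploration and the learning rate are described by two functions:
\begin{itemize}
\item[(i)] $c:\mathbb Z_+^3\to(0,1/|A|]$, non-increasing in each argument;
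\item[(ii)] $\varphi:\mathbb Z_+^3\to(0,\infty)$, non-decreasing in each argument.
\end{itemize}
Both are extended to $[0,\infty)^3$ by taking the integer parts of the arguments. We put
\begin{equation}\label{rate}
\alpha_t=\frac1{\varphi(t,N_{x_t}(t),n_{x_ta_t}(t))}
\end{equation}
and denote by $\Pi_c$ the class of all strategies such that
\begin{equation}\label{floor}
\pi_t(a)\ge c(t,N_{x_t}(t),n_{x_ta}(t)),\qquad a\in A,\quad t\in\mathbb Z_+.
\end{equation}
Besides the uniform strategy $\pi_t(a)=1/|A|$, we will use two kinds of members of $\Pi_c$.
\begin{itemize}
\item For a map $b:X\to A$, the strategy $\pi^b$ has equality in (\ref{floor}) for all $a\ne b(x_t)$. The remaining probability, which is at least $1/|A|$, goes to $b(x_t)$.
\item The \emph{$c$-greedy} strategy is defined in the same way, with $b(x_t)$ replaced by a maximizer of $Q_t(x_t,\cdot)$, selected by a fixed rule. If $c$ does not depend on its third argument, this is the usual $\varepsilon$-greedy strategy with $\varepsilon=|A|c$.
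\end{itemize}

By a \emph{clock} we mean any continuous non-decreasing function $u$ on $[0,\infty)$ with $u(0)=0$. We write $u\preceq w$ if $u\le K(1+w)$ for a finite constant $K$, and $u\asymp w$ if $u\preceq w$ and $w\preceq u$. For random clocks $K$ may depend on the trajectory. The relation $\preceq$ is transitive and is preserved by finite sums. For two clocks put
$$H[u,w](t)=\int_0^tc(s,u(s),w(s))\,du(s),\qquad J[u,w]=\int_0^\infty\frac{dw(s)}{\varphi(s,u(s),w(s))}.$$
The integer parts of $s$, $N_x(s)$, $n_{xa}(s)$ are constant on each interval $[k,k+1)$. Hence, for integer $t$,
\begin{equation}\label{sums}
H[N_x,n_{xa}](t)=\sum_{k<t}c(k,N_x(k),n_{xa}(k))I_{\{x_k=x\}},\qquad J[N_x,n_{xa}]=\sum_{k=0}^\infty\gamma_k(x,a).
\end{equation}

Our only probabilistic tool is a standard form of the conditional Borel-Cantelli lemma. If $(\mathscr H_k)$ is a filtration and $\xi_k\in[0,1]$ is $\mathscr H_{k+1}$-measurable, then
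\begin{equation}\label{BC}
Z(t):=\sum_{k<t}\xi_k\ \asymp\ \widehat Z(t):=\sum_{k<t}\mathsf E(\xi_k|\mathscr H_k)\qquad\text{a.s.}
\end{equation}
Indeed, $e^\xi\le1+2\xi$ and $e^{-\xi}\le1-\xi/2$ on $[0,1]$. So $\exp(Z-2\widehat Z)$ and $\exp(\widehat Z/2-Z)$ are non-negative supermartingales, and almost all their paths are bounded.

Apply (\ref{BC}) with the filtrations $(\mathscr F_k)$ and $(\mathscr G_k)$. For any $\pi\in\Pi_c$ we obtain, almost surely and for all $x,y,a$,
\begin{align}
\nu_{xy}&\asymp\sum_{a'}q(y|x,a')\,n_{xa'},\label{P1}\\
H[N_x,n_{xa}]&\preceq n_{xa}.\label{P2}
\end{align}
For $\pi=\pi^b$ we have in addition
\begin{equation}\label{P3}
N_x\preceq n_{x\,b(x)},\qquad n_{xa}\asymp H[N_x,n_{xa}]\quad\text{for }a\ne b(x).
\end{equation}
Finally, the entries into a set $B\subset X$ alternate with the exits from it, so on every trajectory
\begin{equation}\label{cut}
\Bigl|\sum_{x\notin B,\,y\in B}\nu_{xy}-\sum_{x\in B,\,y\notin B}\nu_{xy}\Bigr|\le1.
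\end{equation}

\section{Robbins-Monro conditions for decaying exploration learning strategies}
\label{sec:3}
For $C\subset X$ and $y\in C$ let $A_C(y)$ be the set of actions $a$ with $\sum_{y'\in C}q(y'|y,a)=1$. The \emph{graph of $C$} has an edge $y\to y'$ if $q(y'|y,a)>0$ for some $a\in A_C(y)$. A non-empty set $C$ is an \emph{end component} (cf.\ \cite{dealfaro}) if all sets $A_C(y)$, $y\in C$, are non-empty and the graph of $C$ is strongly connected. The whole space $X$ is an end component, and so is the union of two intersecting end components. Put
$$C^\circ=\{y\in C:A_C(y)=A\}.$$
These are the states from which $C$ cannot be left in one step.

The \emph{depth} $d(x)$ of a state $x$ is the largest number $d\ge0$ of end components $C_1,\dots,C_d$ such that
\begin{equation}\label{chain}
x\notin C_1,\qquad C_{k+1}\subset C_k^\circ,\quad1\le k<d.
\end{equation}
Thus $d(x)=0$ if every end component contains $x$. The depth of the MDP is $d_*=\max_xd(x)$. A path from $C_d$ to $x$ has at least $d$ edges, whence $d_*\le D$ and $d_*\le|X|-1$. Note that the depth depends only on the support of $q$.

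It can be computed recursively. Let $Y_0=X\setminus\{x\}$, and let $Y_{k+1}\subset Y_k$ be the union of the sets $C^\circ$ over all end components $C\subset Y_k$. Then
\begin{equation}\label{peel}
Y_k\text{ contains an end component}\iff k<d(x).
\end{equation}
Indeed, a chain (\ref{chain}) satisfies $C_{k+1}\subset Y_k$ by induction. Conversely, let $C'\subset Y_k$, $k\ge1$, be an end component. For each $y\in C'$ choose an end component $C_y\subset Y_{k-1}$ with $y\in C_y^\circ$. Then $C=C'\cup\bigcup_yC_y$ is an end component in $Y_{k-1}$, and $C'\subset C^\circ$. Repeating this step down to $Y_0$, we get a chain of length $k+1$.

Next, define deterministic clocks $m_k$ by
\begin{equation}\label{m}
m_0(t)=t,\qquad m_{k+1}(t)=\int_0^tc(s,m_k(s),m_{k+1}(s))\,dm_k(s).
\end{equation}
In short, $m_{k+1}=H[m_k,m_{k+1}]$. The solution is unique, piecewise linear and strictly increasing. It is constructed step by step, since the slopes of $m_0,\dots,m_{k+1}$ lie in $(0,1]$ and change only when one of these functions reaches an integer.

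Call a pair of clocks $(u,w)$ \emph{admissible} if $u-w$ is non-decreasing. The pairs $(m_k,m_{k+1})$ and $(N_x,n_{xa})$ are admissible, as are sums of admissible pairs. The first lemma is a deterministic comparison principle.

\begin{lemma}\label{lem:1}
Let $(u,w)$ and $(\bar u,\bar w)$ be admissible pairs such that
$$u\preceq\bar u,\qquad w\asymp H[u,w],\qquad H[\bar u,\bar w]\preceq\bar w.$$
Then $w\preceq\bar w$. Moreover, $J[u,w]=\infty$ implies $J[\bar u,\bar w]=\infty$.
\end{lemma}
\begin{proof}
For a clock $f$ and a point $v$ in its range put $f^{-1}(v)=\min\{s:f(s)=v\}$. We will use the substitution formula
\begin{equation}\label{subst}
\int_0^tg(s)\,df(s)=\int_0^{f(t)}g(f^{-1}(v))\,dv,
\end{equation}
valid for Borel $g\ge0$. Let $K\ge1$ be a common constant for all the assumed relations.

We first slow down the pair $(\bar u,\bar w)$. Put
$$\tilde u=(u/K-1)^+,\qquad\rho=\bar u^{-1}\circ\tilde u,\qquad\tilde w=\bar w\circ\rho.$$
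We have $\tilde u\le u$ and $\tilde u\le\bar u$. Hence $\rho$ is well defined, $\rho(t)\le t$, $\bar u\circ\rho=\tilde u$ and $\tilde w\le\bar w$. By admissibility, $\bar w=W\circ\bar u$, where $W=\bar w\circ\bar u^{-1}$ is non-decreasing and $1$-Lipschitz. So $\tilde w=W\circ\tilde u$ is a clock. Furthermore,
\begin{equation}\label{change}
\int_0^tg(\rho(s))\,d\tilde u(s)=\int_0^{\rho(t)}g\,d\bar u,\qquad\int_0^tg(\rho(s))\,d\tilde w(s)=\int_0^{\rho(t)}g\,d\bar w.
\end{equation}
Indeed, by (\ref{subst}) both sides of the first identity equal $\int_0^{\tilde u(t)}g(\bar u^{-1}(v))\,dv$. Both sides of the second equal the same integral with $W'(v)\,dv$ in place of $dv$.

Since $u=\min(u,K)+K\tilde u$ and $c\le1$, the monotonicity of $c$ and (\ref{change}) give
\begin{align*}
H[u,\tilde w](t)&\le K+K\int_0^tc(\rho(s),\tilde u(s),\tilde w(s))\,d\tilde u(s)\\
&=K+KH[\bar u,\bar w](\rho(t))\le K+K^2(1+\tilde w(t)).
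\end{align*}
Fix $t$, and let $t_0$ be the largest $s\in[0,t]$ with $w(s)\le\tilde w(s)$. On $(t_0,t]$ we have $w>\tilde w$, so
\begin{align*}
H[u,w](t)&\le H[u,w](t_0)+H[u,\tilde w](t)\le K(1+w(t_0))+H[u,\tilde w](t)\\
&\le K+(K+K^2)(1+\tilde w(t)).
\end{align*}
Thus $w\preceq H[u,w]\preceq\tilde w\le\bar w$, which is the first assertion.

Now let $J[u,w]=\infty$. As $1/\varphi$ is bounded, $w$ is unbounded, and so is $\tilde w$. Take $L\ge1$ with $w\le L(1+\tilde w)$. Then $\tilde w^{-1}(v)\le w^{-1}(2Lv)$ for $v\ge1$. The function $h(s,v)=1/\varphi(s,u(s),v)$ is bounded and non-increasing in both arguments. By (\ref{subst}),
\begin{align*}
J[u,\tilde w]&=\int_0^\infty h(\tilde w^{-1}(v),v)\,dv\ge\int_1^\infty h(w^{-1}(2Lv),2Lv)\,dv\\
&=\frac1{2L}\int_{2L}^\infty h(w^{-1}(v),v)\,dv=\infty,
\end{align*}
because the last integral is a tail of $J[u,w]$. Finally, by (\ref{change}) and the monotonicity of $\varphi$,
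\[
J[\bar u,\bar w]\ge\int_0^\infty\frac{d\tilde w(s)}{\varphi(\rho(s),\tilde u(s),\tilde w(s))}\ge J[u,\tilde w]=\infty.\qedhere
\]
\end{proof}

It is known that the pairs visited infinitely often almost surely form an end component \cite{dealfaro}. We need a quantitative version of this fact.

\begin{lemma}\label{lem:2}
Fix a trajectory satisfying (\ref{P1}) and a set $Y\subset X$. Put $M=\sum_{y\notin Y}N_y$, and call a clock $u$ large if the relation $u\preceq M$ fails. Let $y$ be a state such that $n_{ya}$ is large for at least one $a$. Then $y$ belongs to an end component $C\subset Y$ such that $A_C(y)$ contains every $a$ for which $n_{ya}$ is large.
\end{lemma}
\begin{proof}
Let $\Gamma$ be the graph on $X$ with an edge $y'\to y''$ whenever $\nu_{y'y''}$ is large. A finite sum of clocks is large exactly when one of its terms is. So, by (\ref{P1}), $y'\to y''$ is an edge if and only if $q(y''|y',a)>0$ for some $a$ with large $n_{y'a}$. By (\ref{cut}), if no edge of $\Gamma$ leaves a set, then no edge enters it.

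Let $C$ consist of $y$ and all states reachable from $y$ in $\Gamma$. For $y'\in C$, the set consisting of $y'$ and the states reachable from $y'$ is left by no edge. It is therefore entered by no edge, and so contains $y$. Hence $C$ is strongly connected in $\Gamma$.

Every $y'\in C$ has an outgoing edge: for $y'=y$ by assumption, and for $y'\ne y$ by strong connectivity. So some $n_{y'a}$ is large, which forces $y'\in Y$. As no edge leaves $C$, every action with large $n_{y'a}$ belongs to $A_C(y')$. Thus the sets $A_C(y')$ are non-empty, and the graph of $C$ contains the restriction of $\Gamma$ to $C$.
\end{proof}

We can now determine the exact worst-case growth of the local clock.

\begin{lemma}\label{lem:3}
Let $x\in X$ and $d=d(x)$.
\begin{itemize}
\item[(a)] For all $\pi\in\Pi_c$ and $z\in X$ we have $m_d\preceq N_x$ $\mathsf P_{z,\pi}$-a.s.
\item[(b)] There is a map $b:X\to A$ such that $N_x\asymp m_d$ $\mathsf P_{z,\pi^b}$-a.s.\ for all $z\in X$.
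\end{itemize}
\end{lemma}
\begin{proof}
(a) Fix a trajectory satisfying (\ref{P1}), (\ref{P2}), and put $M_k=\sum_{y\notin Y_k}N_y$. We prove by backward induction that
$$m_{d-k}\preceq M_k,\qquad k=d,\dots,0.$$
This is enough, since $M_0=N_x$. By (\ref{peel}), $Y_d$ contains no end component. So Lemma \ref{lem:2} gives $n_{ya}\preceq M_d$ for all pairs, and summation yields $m_0\preceq M_d$.

Let $k<d$ and $m_{d-k-1}\preceq M_{k+1}$. For each $y\notin Y_{k+1}$ there is an action $a(y)$, depending on the trajectory, with $n_{y\,a(y)}\preceq M_k$. Otherwise Lemma \ref{lem:2} would give an end component $C\subset Y_k$ with $y\in C^\circ\subset Y_{k+1}$. The pair
$$\bar u=M_{k+1},\qquad\bar w=\sum_{y\notin Y_{k+1}}n_{y\,a(y)}$$
is admissible. By the monotonicity of $c$ and (\ref{P2}),
$$H[\bar u,\bar w]\le\sum_{y\notin Y_{k+1}}H[N_y,n_{y\,a(y)}]\preceq\bar w.$$
Lemma \ref{lem:1} with $(u,w)=(m_{d-k-1},m_{d-k})$ now gives $m_{d-k}\preceq\bar w\preceq M_k$.

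(b) Take a chain (\ref{chain}) and put $C_0=X$, $C_{d+1}=\emptyset$. For $0\le k<d$ and $y\in C_k\setminus C_{k+1}$, choose $b(y)\in A_{C_k}(y)$ that leads with positive probability to a state closer to $C_{k+1}$, the distance being measured in the graph of $C_k$. For $y\in C_d$ choose any $b(y)\in A_{C_d}(y)$. For each $k\le d$ this map has two properties. First, $b(y)\in A_{C_k}(y)$ for all $y\in C_k$. Second, every $y\notin C_k$ is the start of a path
$$y=y_0,\dots,y_{l-1}\notin C_k,\quad y_l\in C_k,\qquad q(y_{i+1}|y_i,b(y_i))>0.$$

Fix a trajectory satisfying (\ref{P1}), (\ref{P3}), and put $G_k=\sum_{y\notin C_k}N_y$. We claim that
$$G_k\preceq m_{d+1-k},\qquad k=d+1,\dots,1.$$
Clearly, $G_{d+1}=m_0$. Let $1\le k\le d$ and $G_{k+1}\preceq m_{d-k}$. Along a path as above,
$$N_{y_i}\preceq n_{y_ib(y_i)}\preceq\nu_{y_iy_{i+1}}\le1+N_{y_{i+1}}.$$
Hence $N_y\preceq\nu_{y_{l-1}y_l}$. Summing over $y\notin C_k$ and using (\ref{cut}), (\ref{P1}), we get
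$$G_k\preceq\sum_{y\notin C_k,\,y'\in C_k}\nu_{yy'}\preceq\sum_{y\in C_k,\,y'\notin C_k}\nu_{yy'}\preceq\sum_{y\in C_k}\ \sum_{a\notin A_{C_k}(y)}n_{ya}.$$
Consider a pair $(y,a)$ in the last sum. We have $a\ne b(y)$, so $n_{ya}\asymp H[N_y,n_{ya}]$. Also $y\notin C_k^\circ$, so $y\notin C_{k+1}$ and $N_y\le G_{k+1}\preceq m_{d-k}$. Lemma \ref{lem:1} with $(u,w)=(N_y,n_{ya})$ and $(\bar u,\bar w)=(m_{d-k},m_{d+1-k})$ gives $n_{ya}\preceq m_{d+1-k}$. This proves the claim.

In particular, $N_x\le G_1\preceq m_d$. The opposite relation is (a).
\end{proof}

Our main result is stated in terms of the deterministic quantities
$$J_k=J[m_k,m_{k+1}]=\int_0^\infty\frac{dm_{k+1}(t)}{\varphi(t,m_k(t),m_{k+1}(t))},\qquad S=\sum_{t=0}^\infty\frac1{\varphi^2(t,t,t)}.$$

\begin{theorem}\label{th:2}
Let the MDP be communicating, let $c$, $\varphi$ satisfy (i), (ii), and let the learning rate be given by (\ref{rate}). Fix any initial state $z$. The Robbins-Monro conditions (\ref{RM}) hold $\mathsf P_{z,\pi}$-a.s.\ for all pairs $(x,a)$ and all $\pi\in\Pi_c$ if and only if
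\begin{equation}\label{crit}
J_{d_*}=\infty,\qquad S<\infty.
\end{equation}
More precisely, the following is true for each state $x$.
\begin{itemize}
\item[(a)] If $J_{d(x)}=\infty$, then $\sum_t\gamma_t(x,a)=\infty$ $\mathsf P_{z,\pi}$-a.s.\ for all $a$ and all $\pi\in\Pi_c$. If $J_{d(x)}<\infty$, then there is a map $b$ such that $\sum_t\gamma_t(x,a)<\infty$ $\mathsf P_{z,\pi^b}$-a.s.\ for all $a\ne b(x)$.
\item[(b)] On every trajectory $\sum_t\gamma_t^2(x,a)\le S$ for all $a$. If $S=\infty$, then under the uniform strategy $\sum_t\gamma_t^2(x,a)=\infty$ a.s.\ for all $a$.
\end{itemize}
\end{theorem}
\begin{proof}
(a) Let $d=d(x)$, and recall from (\ref{sums}) that $\sum_t\gamma_t(x,a)=J[N_x,n_{xa}]$. If $\pi\in\Pi_c$, then by Lemma \ref{lem:3}(a) and (\ref{P2}) the pairs
$$(u,w)=(m_d,m_{d+1}),\qquad(\bar u,\bar w)=(N_x,n_{xa})$$
almost surely satisfy the assumptions of Lemma \ref{lem:1}. So $J_d=\infty$ implies $J[N_x,n_{xa}]=\infty$.

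Now take $b$ from Lemma \ref{lem:3}(b), and let $\pi=\pi^b$, $a\ne b(x)$. By that lemma and (\ref{P3}), the assumptions of Lemma \ref{lem:1} also hold with the two pairs interchanged. So $J_d<\infty$ implies $J[N_x,n_{xa}]<\infty$.

(b) If the pair $(x,a)$ is visited at time $t$ after exactly $j$ earlier visits, then $t\ge N_x(t)\ge n_{xa}(t)=j$ and $\gamma_t(x,a)\le1/\varphi(j,j,j)$. This gives the upper bound. For the second assertion apply (a) with the constant $1/|A|$ in place of $c$ and with $\varphi^2$ in place of $\varphi$. In this case $m_k(t)=|A|^{-k}t\le t$, and the integral in (a) is at least $|A|^{-d-1}S=\infty$.

The necessity of (\ref{crit}) follows from (a) and (b), applied to a state of depth $d_*$. For the sufficiency, note that $m_{d_*}\le m_k$ for $k\le d_*$. By Lemma \ref{lem:1}, $J_{d_*}=\infty$ then implies $J_{d(x)}=\infty$ for every $x$.
\end{proof}

The class $\Pi_c$ is wide, and one might hope that the strategies used in practice need less than (\ref{crit}). For $\varepsilon$-greedy exploration the condition on $J_{d_*}$ cannot be relaxed.

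\begin{corollary}\label{cor:1}
In the setting of Theorem \ref{th:2} let $\varphi>1$, $S<\infty$ and $\beta\in[0,1)$. Under the $c$-greedy strategy, $Q_t\to Q$ a.s.\ for all $r$ and $Q_0$ if and only if $J_{d_*}=\infty$. If $J_{d_*}<\infty$, then
\begin{itemize}
\item[(a)] for some $r$, $Q_0$ the convergence $Q_t\to Q$ has probability zero;
\item[(b)] for any $\delta>0$ there are $r$, $Q_0$ such that, with probability at least $1-\delta$, the greedy actions are given at all times by one and the same non-optimal map $b:X\to A$.
\end{itemize}
\end{corollary}
\begin{proof}
The sufficiency follows from Theorems \ref{th:1} and \ref{th:2}. Let $J_{d_*}<\infty$. Take a state $x$ of depth $d_*$, the map $b$ from Theorem \ref{th:2}(a), an action $a^*\ne b(x)$ and a number $\eta\ge0$. Put $Q_0(y,a)=-I_{\{a\ne b(y)\}}$. Let $r(x,a^*,\cdot)=\eta$, and let $r(y,a,\cdot)=Q_0(y,a)$ for all other pairs. Define
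$$R_t=\prod_{k<t}(1-\gamma_k(x,a^*))>0,\qquad\tau=\inf\{t:(1+\eta)R_t\le\eta\}.$$
By induction, for $t<\tau$ we have
$$Q_t(x,a^*)=\eta-(1+\eta)R_t<0,$$
while all other values of $Q_t$ are those of $Q_0$. In particular, $\max_aQ_t(y,a)=0$, and $b(y)$ is the only maximizer. So the $c$-greedy strategy coincides with $\pi^b$ before $\tau$, and the two laws agree on subsets of $\{\tau=\infty\}$. By Theorem \ref{th:2}(a), $R_\infty>0$ $\mathsf P_{z,\pi^b}$-a.s.

If $\eta=0$, then $\tau=\infty$ and $Q_t(x,a^*)\to-R_\infty<0=Q(x,a^*)$. This proves (a). If $\eta>0$, then $b$ is not optimal at $x$: it earns $0$, whereas playing $a^*$ once and then following $b$ earns $\eta$. Since
$$\mathsf P_{z,\pi^b}(\tau=\infty)\ge\mathsf P_{z,\pi^b}(R_\infty>\eta)\to1,\qquad\eta\downarrow0,$$
we obtain (b).
\end{proof}

Let us work out the criterion in several cases.

\emph{Persistent exploration.} If $c$ is a constant, then $m_k(t)=c^kt$, and monotonicity gives
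$$c^{k+1}\sum_{t=0}^\infty\frac1{\varphi(t,t,t)}\le J_k\le\sum_{t=0}^\infty\frac1{\varphi(t,t,t)}.$$
The depth plays no role here. We recover \cite[Theorem 2]{rokhlin}, with an additional clock and together with its converse. (The local clock of \cite{rokhlin} includes the current visit. This shift by one does not affect the convergence of the series.)

\emph{The global clock.} If $c$ and $\varphi$ depend only on $t$, then $m_k'(t)=c^k(t)$ and $J_k=\sum_tc^{k+1}(t)/\varphi(t)$. This gives (\ref{global}). Taking $\varphi\equiv1$ in Theorem \ref{th:2}(a), we see that all strategies in $\Pi_c$ visit all pairs infinitely often if and only if $\sum_tc^{d_*+1}(t)=\infty$. Thus the exact exponent is $1/(d_*+1)$, to be compared with the sufficient one $1/(D+1)$ of \cite{marjani}.

The difference can be large. Consider a cycle of at least two states with the actions ``stay'' and ``move on''. Its proper end components are singletons with $C^\circ=\emptyset$, so $d_*=1$, while $D\ge|X|-1$. On the other hand, consider $X=\{0,\dots,l\}$ with the actions $y\mapsto\min(y+1,l)$ and $y\mapsto0$, which is essentially the example of \cite{marjani}. The sets $C_k=\{0,\dots,l-k\}$ show that $d_*=|X|-1$. Consequently, for general $c$ and $\varphi$, the conditions $J_{|X|-1}=\infty$, $S<\infty$ are necessary and sufficient for (\ref{RM}) to hold on $\Pi_c$ in all communicating MDPs with $|X|$ states.

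\emph{Power functions.} Let $\theta_1,\theta_2,\theta_3,p_1,p_2,p_3\ge0$ and
$$c(t,i,j)=\frac{c_0}{(1+t)^{\theta_1}(1+i)^{\theta_2}(1+j)^{\theta_3}},\qquad\varphi(t,i,j)=\varphi_0(1+t)^{p_1}(1+i)^{p_2}(1+j)^{p_3}.$$
Put $\mu_0=1$, $\mu_{k+1}=((1-\theta_2)\mu_k-\theta_1)/(1+\theta_3)$, and suppose that $\mu_1,\dots,\mu_{d_*+1}>0$. Then $m_k'$ is of exact order $(1+t)^{\mu_k-1}$ for $k\le d_*+1$. Indeed, if this holds for some $k\le d_*$, then by (\ref{m}) the function $(1+m_{k+1})^{\theta_3}m_{k+1}'$ is of order $(1+t)^{(1+\theta_3)\mu_{k+1}-1}$, and it remains to integrate. So (\ref{crit}) becomes
$$p_1+p_2\mu_{d_*}+p_3\mu_{d_*+1}\le\mu_{d_*+1},\qquad p_1+p_2+p_3>1/2.$$
For instance, the rate $\alpha_t=(1+t)^{-p}$ is compatible with the local exploration $c=c_0(1+i)^{-\theta}$, $0\le\theta<1$, exactly when $1/2<p\le(1-\theta)^{d_*+1}$.

\emph{Harmonic local exploration.} For the schedule $c=c_0/(1+i)$ of \cite{singh2000} we have $m_{k+1}\asymp\ln(1+m_k)$. By Lemma \ref{lem:3}, the worst-case number of visits to $x$ grows as the $d(x)$-fold iterated logarithm of $t$. No rate depending only on the global clock satisfies (\ref{crit}): if $S<\infty$, then
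$$J_k\le J_0=\sum_{t=0}^\infty\frac{c_0}{(1+t)\varphi(t)}<\infty$$
by the Cauchy-Schwarz inequality.

We return to Bradtke's conjecture, which also shows that monotonicity cannot simply be dropped from Theorem \ref{th:2}. Let $\pi_t(a)\ge c>0$, and let $\alpha_t\in[0,1]$ be an arbitrary deterministic sequence. Denote by $p$ the period of the graph of $X$, and by $\ell$ the common residue modulo $p$ of the lengths of all paths from $z$ to $x$. Then, $\mathsf P_{z,\pi}$-a.s.,
\begin{equation}\label{period}
\sum_{t=0}^\infty\gamma_t(x,a)=\infty\iff\sum_{j=0}^\infty\alpha_{\ell+jp}=\infty.
\end{equation}
The forward implication is clear, since $x_t=x$ is possible only for $t\equiv\ell\pmod p$. For the converse, take a positive multiple $n$ of $p$ such that each state of the cyclic class of $x$ is joined to $x$ by a path of length $n$. If $q_*$ is the least positive transition probability, then
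$$\mathsf P_{z,\pi}(x_{t+n}=x,\,a_{t+n}=a|\mathscr G_t)\ge c^{n+1}q_*^n,\qquad t\equiv\ell\pmod p.$$
If the second series in (\ref{period}) diverges, then $\sum_j\alpha_{s+n+2nj}=\infty$ for some $s\ge0$ with $s\equiv\ell\pmod p$. Applying (\ref{BC}) to $\mathscr H_j=\mathscr G_{s+2nj}$ and $\xi_j=\gamma_{s+n+2nj}(x,a)$, we see that the first series diverges too.

So, under persistent exploration, the conjecture holds without monotonicity exactly when $p=1$. For $p>1$ a counterexample is $\alpha_t=(1+t)^{-2}$ for $t\equiv\ell\pmod p$ and $\alpha_t=(1+t)^{-1}$ otherwise.

Two questions remain open. One is to find a criterion for non-monotone learning rates under decaying exploration. The other concerns a fixed reward function: Corollary \ref{cor:1} describes the worst case over $r$ and $Q_0$, and for a particular reward a faster decay of exploration may be admissible.

\end{document}
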